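# Separating the symresack cover inequalities of a whole symmetry group

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimal cover inequalities of the symresacks of a group $\Gamma\le\mathcal S_n$ form a ternary integer programming formulation that removes all symmetries in $\Gamma$. The fastest known separation routine spends $\mathcal O(n)$ time on each permutation. We reduce this cost by treating all permutations together, after preprocessing the group once. Let $N=|\Gamma|+n$. Every group has a variable order for which a point with $f$ fractional entries can be separated exactly in $\mathcal O((f+1)|\Gamma|\log^2N+n\log N)$ time. For arbitrary orders and points, a randomized algorithm separates with tolerance $\varepsilon$ in $\mathcal O(\varepsilon^{-2}|\Gamma|\,n\,q^{-0.15}\log N)$ time, where $q=\min\{n,\lfloor\sqrt{|\Gamma|}\rfloor\}$. For solvable groups, a suitable order, and fixed $f$, exact separation is polynomial in $n$ alone. Two reductions indicate why exact separation is harder when $f$ is large.

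**Mathematics Subject Classification** 90C09 · 90C57 · 68Q25

## 1 Introduction

Branch-and-bound wastes effort on a symmetric binary program, because it explores many copies of the same solution. A common remedy is to keep only the lexicographically largest vector of each orbit. Hojny and Pfetsch [14] developed this idea into a cutting plane method with small coefficients.

To describe their method, let a permutation $\gamma\in\mathcal S_n$ of $[n]=\{1,\dots,n\}$ act on vectors by $\gamma(x)_i=x_{\gamma^{-1}(i)}$, and let $\succeq$ be the lexicographic order. The *symresack* of $\gamma$ and the *symretope* of a group $\Gamma\le\mathcal S_n$ are
$$\mathrm P_\gamma=\operatorname{conv}\{x\in\{0,1\}^n: x\succeq\gamma(x)\},\qquad \mathrm S(\Gamma)=\operatorname{conv}\{x\in\{0,1\}^n: x\succeq\gamma(x)\ \forall\gamma\in\Gamma\}.$$
After complementing variables, each symresack is a knapsack polytope. The minimal cover inequalities of all $\mathrm P_\gamma$, $\gamma\in\Gamma$, give an IP-formulation of $\mathrm S(\Gamma)$ with coefficients in $\{0,\pm1\}$, which we call the *cover formulation*.

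The main result of [14, Thms. 23 and 28] is that one can optimize over $\mathrm P_\gamma$, and thereby separate its minimal cover inequalities, in $\mathcal O(n\,\alpha(n))$ time, where $\alpha$ is the inverse Ackermann function. The separation time was later lowered to $\mathcal O(n)$, see [6, Sect. 3.2.4]. This is optimal for one permutation. For the cover formulation it gives $\mathcal O(|\Gamma|\,n)$, which to our knowledge is the best published bound.

We show that the permutations of a group can share most of this work. Let $N:=|\Gamma|+n$, and let $f$ be the number of fractional entries of the point to be separated. After the preparations of Sect. 2, we prove in Sect. 3 that for every group the variables can be renumbered such that a most violated inequality is found in time
$$\mathcal O\big((f+1)\,|\Gamma|\log^2N+n\log N\big).$$
The group has to be preprocessed once, in $\mathcal O(|\Gamma|\,n\log N)$ time. For groups of polynomial order, the cost per permutation thus drops from $n$ to $(f+1)\log^2n$. Renumbering changes which vector of an orbit is kept, but all symmetries are still handled.

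Section 4 keeps the given variable order and admits arbitrary points. After polynomial preprocessing, a Monte Carlo algorithm finds an inequality whose violation is within $\varepsilon$ of the maximum in time $\mathcal O(\varepsilon^{-2}|\Gamma|\,n\,q^{-0.15}\log N)$, where $q=\min\{n,\lfloor\sqrt{|\Gamma|}\rfloor\}$. For fixed $\varepsilon$, this saves a power of $n$ whenever $|\Gamma|=n^{\Theta(1)}$. For the group $\mathcal C_n$ of cyclic shifts we obtain $\mathcal O(\varepsilon^{-2}n\log n)$ deterministically.

In Sect. 5 we turn to groups whose non-abelian composition factors have bounded order, for instance solvable groups. After renumbering, exact separation takes $(2n)^f n^{\mathcal O(1)}$ time, even if $|\Gamma|$ is exponential. Section 6 gives two reductions that concern the dependence on $f$.

*Literature overview.* Hojny [13] combined symresacks with packing, partitioning, and covering constraints. Van Doornmalen and Hojny [9] propagate the symresacks of a set $\Pi$ of permutations in $\mathcal O(|\Pi|\,n)$ time and give complete propagation algorithms for certain cyclic groups. These methods fix variables rather than separate fractional points.

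Babai and Luks [3] proved that finding the lexicographic maximum of an orbit is $\mathcal{NP}$-hard. They also showed that it becomes tractable for groups with restricted composition factors once the domain is reordered. Section 5 uses their order, and its case $f=0$ is essentially their result. The size of symmetry breaking formulas is studied by Luks and Roy [18] and by Anders et al. [1].

Our algorithms draw on several classical tools. These are the subproduct sequences of Erdős and Rényi [10] and of Babai and Szemerédi [4], naming of words by doubling [15], jumping from mismatch to mismatch [16], dominance products [19], and random linear fingerprints [11].

## 2 Covers of symresacks

This section fixes the notation and shows how little has to be known about a permutation when few entries are fractional. We assume $n\ge2$ and, as in [14], use a RAM with unit cost arithmetic. Logarithms are binary.

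It is convenient to work with $\sigma=\gamma^{-1}$, which ranges over $\Gamma$ as $\gamma$ does. *Row* $i$ consists of the left variable $i$ and the right variable $\sigma(i)$. For $z\in\{0,1\}^n$, the *difference* of row $i$ is $z_{\sigma(i)}-z_i$, and the row is *constant* if its difference is $0$. We call $z$ *violating* if $\gamma(z)\succ z$. This means that the first non-constant row, the *critical row*, has difference $1$.

A variable $j$ moved by $\sigma$ occurs in two rows. The first of them is $r(j):=\min\{j,\sigma^{-1}(j)\}$. According to whether $j$ occurs first on the left or on the right, it belongs to
$$I^-:=\{j: j<\sigma^{-1}(j)\}\qquad\text{or}\qquad I^+:=\{j: j>\sigma^{-1}(j)\}.$$
The binary points of $\mathrm P_\gamma$ are those with $\sum_j(2^{n-\sigma^{-1}(j)}-2^{n-j})x_j\le0$. The coefficients are negative on $I^-$, positive on $I^+$, and zero elsewhere. Put $\ell_j=0$ for $j\in I^-$ and $\ell_j=1$ for $j\in I^+$.

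For $C\subseteq I^-\cup I^+$, let $z(C)$ have entry $\ell_j$ on $C$, entry $1-\ell_j$ on the other moved variables, and entry $0$ on fixed points. Then $C$ is a *cover* of the knapsack if and only if $z(C)$ is violating. Its inequality is
$$\sum_{j\in C\cap I^-}x_j+\sum_{j\in C\cap I^+}(1-x_j)\ge1. \tag{1}$$
Supersets of covers are covers. A binary vector $z$ is violating if and only if $C(z):=\{j\in I^-\cup I^+: z_j=\ell_j\}$ is a cover.

Let $\bar x\in[0,1]^n$ be the point to be separated, and give a moved variable the weight $w_j:=|\bar x_j-\ell_j|$. The left-hand side of (1) at $\bar x$ is then $w(C)$. Note that $r$, $\ell$, and $w$ depend on $\sigma$.

**Definition 1** Let $\kappa(\sigma)$ be the minimum of $1$ and the weights of all covers for $\sigma$, and let $\kappa(\Gamma):=\min_{\sigma\in\Gamma}\kappa(\sigma)$.

- *Exact separation* returns a minimal cover of weight $\kappa(\Gamma)$ if $\kappa(\Gamma)<1$, and otherwise reports that no inequality (1) is violated.
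- *Separation with tolerance $\varepsilon$* either returns a minimal cover of weight less than $1$ and at most $\kappa(\Gamma)+\varepsilon$, or correctly reports that $\kappa(\Gamma)\ge1-\varepsilon$.

For one given $\sigma$, the algorithm of [14, Thm. 28] finds a cover of minimum weight in $\mathcal O(n\,\alpha(n))$ time. Breaking ties by cardinality makes this cover minimal. It therefore suffices to identify the right permutation. To compare permutations, we run the same algorithm on a small set of rows.

**Lemma 2** (cf. [14, Thm. 23]) *Let $R$ be a set of $m$ rows, and let each variable occurring in $R$ have a cost for value $0$ and a cost for value $1$. In $\mathcal O(m\log(m+1))$ time one can compute, for all $c\in R$, the least cost of an assignment in which row $c$ has difference $1$ and the earlier rows of $R$ are constant.*

*Proof* Sort the rows and process them in order. Maintain the classes of variables that are forced to be equal by the processed rows. For each class store its cost for both values, and maintain the sum of the smaller costs over all classes.

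If both variables of row $c$ lie in one class, no assignment exists. Otherwise, the left class must take value $0$ and the right class value $1$, so two terms of the sum have to be corrected. Afterwards the two classes are merged. Union by size gives the time bound. □

Let $F:=\{j:0<\bar x_j<1\}$, so that $f=|F|$. Row $i$ is a *clash* of $\sigma$ if $\{\bar x_i,\bar x_{\sigma(i)}\}=\{0,1\}$.

**Lemma 3** *The number $\kappa(\sigma)$ is the minimum of $1$ and the values $w(C(z))$ over all violating $z$ that agree with $\bar x$ outside $F$. Given $F$, tables of $\sigma$ and $\sigma^{-1}$, and the first clash of $\sigma$ (if any), it can be computed in $\mathcal O((f+1)\log(f+2))$ time.*

*Proof* A cover $C$ with $w(C)<1$ contains no variable of weight $1$, and we may add all variables of weight $0$ to it. Then $z(C)$ agrees with $\bar x$ on the moved variables outside $F$. The entries at fixed points are irrelevant, which proves the first statement.

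Let $R$ consist of the first clash and all earlier rows that contain a variable of $F$. If there is no clash, take all rows containing a variable of $F$. Then $|R|\le2f+1$. If $z$ agrees with $\bar x$ outside $F$, its first non-constant row, if it has one, lies in $R$.

Apply Lemma 2 to $R$ with the following costs. A moved variable $j\in F$ pays $w_j$ for value $\ell_j$. A variable $j\notin F$ pays $1$ for deviating from $\bar x_j$. All other costs are zero. Variables that do not occur in $R$ can take a value of cost zero. Hence the smallest result, truncated at $1$, is $\kappa(\sigma)$. □

## 3 Exact separation for arbitrary groups

By Lemma 3, it remains to find the first clash of every permutation without scanning its rows. We first construct a self-similar variable order and then use it to search for clashes. In this section and the next, $\Gamma$ is given by a list of its elements, and $\tau g$ denotes the composition $\tau\circ g$.

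### 3.1 Doubling orders

Let $\Omega\subseteq[n]$ be an orbit of $\Gamma$ of size $\nu\ge2$. Given $\omega\in\Omega$ and $g_1,\dots,g_h\in\Gamma$, let $s_0=(\omega)$, and let $s_t$ be the sequence $s_{t-1}$ followed by its image $g_t(s_{t-1})$.

**Definition 4** The sequence $s_h$ is a *doubling sequence* for $\Omega$ if $2^h\le4\nu\ln\nu$ and every element of $\Omega$ occurs in it at least once and at most $6\log\nu$ times. A numbering of the variables is a *doubling order* if every orbit is an interval and every nontrivial orbit is numbered by first occurrence in a doubling sequence.

For example, the natural order is a doubling order for $\mathcal C_n$. Take $\omega=1$, $h=\lceil\log n\rceil$, and let $g_t$ be the shift by $2^{t-1}$.

**Lemma 5** *Every orbit of size $\nu\ge2$ has a doubling sequence. One can be computed in $\mathcal O(|\Gamma|\,\nu\log\nu)$ time.*

*Proof* Let $\mu_t(p)$ count the occurrences of $p$ in $s_t$, so that $\mu_t(p)=\mu_{t-1}(p)+\mu_{t-1}(g_t^{-1}(p))$. Define
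$$U_t=\frac1\nu\,|\{p\in\Omega:\mu_t(p)=0\}|,\qquad V_t=\frac1\nu\sum_{p\in\Omega}2^{\mu_t(p)},\qquad \Psi_t=U_t^2\,V_t.$$
Initially, $\Psi_0=(1-1/\nu)^2(1+1/\nu)\le e^{-1/\nu}$.

If $g_t$ is uniformly distributed in $\Gamma$, then $g_t^{-1}(p)$ is uniformly distributed in $\Omega$ for each $p$. Hence $\mathbb E[U_t]=U_{t-1}^2$ and $\mathbb E[V_t]=V_{t-1}^2$. Hölder's inequality gives
$$\mathbb E\big[\Psi_t^{1/3}\big]\le \mathbb E[U_t]^{2/3}\,\mathbb E[V_t]^{1/3}=\Psi_{t-1}^{2/3}.$$
We choose $g_t$ to minimize $\Psi_t$. Then $\Psi_t\le\Psi_{t-1}^2$, and therefore $\Psi_t\le\exp(-2^t/\nu)$.

Suppose that $U_t>0$. Then $U_t\ge1/\nu$ and $V_t\ge1$, so $\nu^{-2}\le\Psi_t$, which implies $2^t\le2\nu\ln\nu$. Moreover, $\Psi_t\le1$ implies $V_t\le\nu^2$, and thus $\mu_t(p)\le3\log\nu$ for all $p$.

Let $h$ be the first index with $U_h=0$. Both bounds hold for $t=h-1$, and the last step at most doubles the length and the largest multiplicity. Each step takes $\mathcal O(|\Gamma|\,\nu)$ time, and $h=\mathcal O(\log\nu)$. □

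### 3.2 The separation algorithm

The preprocessing computes a doubling order, renumbers the variables, and stores all permutations and their inverses as tables.

We also need to multiply group elements quickly. Choose points $b_1,b_2,\dots$ such that each is moved by the pointwise stabilizer of its predecessors, until this stabilizer is trivial. There are at most $\log|\Gamma|$ such points, and their images determine an element of $\Gamma$. Store the elements in a trie indexed by these images, with an array of length $n$ at each inner node. Every inner node has at least two children, so there are fewer than $|\Gamma|$ of them. A product can now be located in the list of elements in $\mathcal O(\log|\Gamma|)$ time.

Finally, we tabulate the map $\tau\mapsto\tau g_t$ for each of the $\mathcal O(n)$ elements $g_t$ used in the doubling sequences. The whole preprocessing takes $\mathcal O(|\Gamma|\,n\log N)$ time.

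**Lemma 6** *Let $\Omega$ be an orbit and $f_\Omega=|F\cap\Omega|$. After the preprocessing, the first clash within $\Omega$ can be found for all $\sigma\in\Gamma$ in total time $\mathcal O(|\Gamma|\,(f_\Omega\log n+1)\log n)$.*

*Proof* A trivial orbit contains no clash, so let $s_h$ be the doubling sequence of $\Omega$. Give variable $j$ the letter $\bar x_j$ if $j\notin F$, and the letter $*$ otherwise. Let $W_t(\tau)$ be the word of letters along the sequence $\tau(s_t)$. Then
$$W_t(\tau)=W_{t-1}(\tau)\,W_{t-1}(\tau g_t). \tag{2}$$
For each level $t$, we give these words integer names such that two words have the same name exactly if they are equal. By (2), level $t$ is obtained by radix sorting $|\Gamma|$ pairs of names from level $t-1$. All levels together take $\mathcal O(|\Gamma|\log n)$ time.

Fix $\sigma$. The words $W_h(\mathrm{id})$ and $W_h(\sigma)$ list the left and right letters of the rows in the order $s_h$. We compare them by a recursion along (2) that handles the left halves first and returns at once if the two names agree. This enumerates the positions with different letters from left to right, at a cost of $\mathcal O(h)$ each. A leaf of the recursion compares $W_0(\tau)$ with $W_0(\sigma\tau)$ and belongs to row $\tau(\omega)$.

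We stop at the first position that is a clash. Since $\Omega$ is numbered by first occurrence, this is the clash of smallest index in $\Omega$. Every position enumerated earlier belongs to a row containing a variable of $F$. There are at most $2f_\Omega$ such rows, and each occurs at most $6\log n$ times in $s_h$. Thus $\sigma$ takes $\mathcal O((f_\Omega\log n+1)\log n)$ time. □

There may be $\Theta(n)$ orbits, so we cannot apply Lemma 6 to all of them. The proof of the following theorem shows that at most $f+\log|\Gamma|$ orbits need it.

**Theorem 7** *For every $\Gamma\le\mathcal S_n$, a doubling order and auxiliary tables can be computed in $\mathcal O(|\Gamma|\,n\log N)$ time. With respect to this order, exact separation of a point $\bar x\in[0,1]^n$ with $f$ fractional entries takes time*
$$\mathcal O\big((f+1)\,|\Gamma|\log^2N+n\log N\big).$$

*Proof* Apply Lemma 6 to all orbits that meet $F$. This takes $\mathcal O(f\,|\Gamma|\log^2n)$ time.

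Let $\Omega_1,\dots,\Omega_m$ be the other orbits in increasing order. Let $H_i$ be the set of permutations without a clash in $\Omega_1\cup\dots\cup\Omega_i$, with $H_0=\Gamma$. Since $\bar x$ is binary on this invariant set, $H_i$ is the stabilizer of the restriction of $\bar x$ to it. In particular, $H_i$ is a subgroup. The clashes in $\Omega_i$ matter only for $\sigma\in H_{i-1}\setminus H_i$.

We maintain at most $\log|\Gamma|$ generators of the current subgroup. Checking them on $\Omega_i$ decides whether $H_i=H_{i-1}$, and all these checks take $\mathcal O(n\log N)$ time. If the groups are equal, we skip $\Omega_i$. Otherwise we apply Lemma 6, which also yields the list of elements of $H_i$. The order of the subgroup at least halves in this case. Hence these calls take $\mathcal O(|\Gamma|\log|\Gamma|\log n)$ time in total.

To find generators of a listed subgroup $H$, start with the trivial group. Repeatedly adjoin an element of $H$ that is not yet generated, and recompute the generated subgroup by breadth-first search. Its order at least doubles each time. We thus obtain at most $\log|H|$ generators using $\mathcal O(|H|\log|H|)$ products. Summed over the distinct groups $H_i$, this takes $\mathcal O(|\Gamma|\log^2N)$ time.

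For each $\sigma$, the smallest clash found is its first clash. Lemma 3 now gives all values $\kappa(\sigma)$ in $\mathcal O((f+1)|\Gamma|\log n)$ time. Finally, we compute a minimal cover of minimum weight for a best permutation. □

## 4 Arbitrary points and arbitrary orders

We now keep the given numbering and place no bound on $f$. In return, we allow a tolerance $\varepsilon\in(0,1)$. Put $k:=\lceil2/\varepsilon\rceil$ and $\theta:=1/k$. We show that $\mathcal O(k^2)$ rows suffice to estimate $\kappa(\sigma)$, and then we locate these rows for all permutations together.

### 4.1 Reduction to few rows

Fix $\sigma$. As is usual for knapsack problems, we split the moved variables by weight. Variable $j$ is *cheap* if $w_j\le\theta$ and *expensive* otherwise. Let $L$ be the set of cheap variables, and define
$$y:=z(L),\qquad \Lambda(c):=w(\{j\in L: r(j)\le c\}),\qquad E_t:=\{j\text{ expensive}: w_j\le t\theta\}\quad(t\in[k]).$$
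Each $E_t$ is ordered by $r$, with ties broken arbitrarily. We use the following data, where shorter lists are given in full:

- (a) the first $2k$ non-constant rows of $y$;
- (b) the first $k$ elements of each $E_t$;
- (c) the values $\Lambda(c)$ for $\mathcal O(k^2)$ rows $c$, which are determined by (a) and (b).

**Lemma 8** *From these data, a number $\tilde\kappa(\sigma)$ with $\kappa(\sigma)\le\tilde\kappa(\sigma)\le\kappa(\sigma)+\varepsilon$ can be computed in $\mathcal O(k^2\log k)$ time.*

*Proof* The definition of $\ell$ has the following consequence.

$(*)$ Let $C\subsetneq C'$, and let $i$ be the least value of $r$ on $C'\setminus C$. Then $z(C)$ and $z(C')$ agree in all rows before $i$. Passing from $C$ to $C'$ raises the difference of row $i$ by the number of $j\in C'\setminus C$ with $r(j)=i$.

Call a set $X$ of expensive variables *admissible* if $L\cup X$ is a cover. Let $c(X)$ be the critical row of $z(L\cup X)$, and put
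$$\operatorname{val}(X):=w(X)+\Lambda(c(X)).$$
Deleting the cheap variables with $r(j)>c(X)$ leaves a cover. Therefore $\kappa(\sigma)\le\operatorname{val}(X)$.

Let $S$ consist of the variables in (b) and of all $\sigma^e(i)$, where $i$ is a row in (a) and $|e|\le k$. Then $|S|=\mathcal O(k^2)$.

*Claim* If $\kappa(\sigma)<1$, there is an admissible $X\subseteq S$ with $|X|<k$ and $\operatorname{val}(X)\le\kappa(\sigma)+2\theta$.

*Proof (of claim)* Let $C$ be a cover of weight $\kappa(\sigma)$ with critical row $c_0$. The set $X:=C\setminus L$ is admissible, and $w(X)<1$ gives $|X|<k$.

If $r(j)>c_0$ for all $j\in L\setminus C$, then $c(X)=c_0$ and $\operatorname{val}(X)\le w(C)$. Otherwise, let $i\le c_0$ be the least value of $r$ on $L\setminus C$. The difference of row $i$ is nonnegative in $z(C)$ and at most $1$ in $z(L\cup X)$. By $(*)$, exactly one $j\in L\setminus C$ has $r(j)=i$, and $c(X)=i$. In both cases, $\operatorname{val}(X)\le\kappa(\sigma)+\theta$.

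Delete from $X$ all variables with $r(j)>c(X)$. This preserves $c(X)$ and does not increase the value. Let $j_1,\dots,j_m$ be the remaining variables sorted by $r$, and let $X_a=\{j_1,\dots,j_a\}$. Apply $(*)$ to $L\cup X_{a-1}$ and $L\cup X$. It shows that in $z(L\cup X_{a-1})$ all rows before $r(j_a)$ are constant. It also shows that row $r(j_a)$ is non-constant there, with one exception: if $a=m$ and $r(j_m)=c(X)$, this row is constant as well.

Consider a non-exceptional index $a$. If row $r(j_a)$ contains a variable of $X_{a-1}$, then $j_a$ is its image under $\sigma$ or $\sigma^{-1}$. If it does not, the row is non-constant in $y$. Every earlier non-constant row of $y$ must contain a variable of $X_{a-1}$, so there are fewer than $2k$ of them. Hence row $r(j_a)$ is listed in (a). By induction, $j_a=\sigma^e(i)$ for a listed row $i$ and some $|e|\le a$. Thus $j_a\in S$.

In the exceptional case, let $t=\lceil w_{j_m}/\theta\rceil$, and let $j'$ be the first element of $E_t\setminus X_{m-1}$. This variable is listed in (b) and satisfies $r(j')\le r(j_m)$ and $w_{j'}\le w_{j_m}+\theta$. All rows up to $r(j_m)$ are constant in $z(L\cup X_{m-1})$. By $(*)$, the set $X_{m-1}\cup\{j'\}$ is therefore admissible with critical row $r(j')$. Its value is at most $\operatorname{val}(X)+\theta$. □

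Let $p$ be the last row in (a) if $2k$ rows are listed, and let $p=n$ otherwise. Let $R$ be the set of rows up to $p$ that contain a variable of $S$. It includes all listed rows. Hence, for every $X\subseteq S$, the rows up to $p$ outside $R$ are constant in $z(L\cup X)$.

Apply Lemma 2 to $R$. The value $y_j$ has cost zero. The opposite value has cost $w_j$ if $j\in S$ is expensive, and cost $1$ otherwise. Add $\Lambda(c)$ to the result for row $c$, and let $\tilde\kappa(\sigma)$ be the minimum of $1$ and these sums. A sum below $1$ is the value of an admissible set, so $\tilde\kappa(\sigma)\ge\kappa(\sigma)$.

The upper bound is trivial if $\kappa(\sigma)=1$. Otherwise, take $X$ from the claim. Each non-constant row of $y$ before $c(X)$ contains a variable of $X$, so there are fewer than $2k$ such rows. Consequently $c(X)\le p$, and thus $c(X)\in R$. This gives $\tilde\kappa(\sigma)\le\operatorname{val}(X)\le\kappa(\sigma)+\varepsilon$. □

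### 4.2 Collecting the data for all permutations

The data (a)–(c) will be located with the help of the *dominance sums*
$$D^>_\sigma(\xi,\zeta):=\sum_{i:\,\sigma(i)>i}\xi_i\,\zeta_{\sigma(i)},\qquad D^<_\sigma(\xi,\zeta):=\sum_{i:\,\sigma(i)<i}\xi_i\,\zeta_{\sigma(i)},$$
where $\xi,\zeta\in\mathbb R^n$. Recall that $q=\min\{n,\lfloor\sqrt{|\Gamma|}\rfloor\}$. We use the fact that two $q\times q$ matrices can be multiplied with $\mathcal O(q^{2.38})$ arithmetic operations [7].

**Lemma 9** *After preprocessing $\Gamma$ in time polynomial in $N$, the dominance sums of given $\xi,\zeta$ can be computed for all $\sigma\in\Gamma$ in total time $\mathcal O(|\Gamma|\,n\,q^{-0.31}\log N)$.*

*Proof* Fix $B\subseteq\Gamma$ with $|B|=q$. A random translate $aB$ contains any given element with probability $q/|\Gamma|$. The greedy algorithm therefore finds $A\subseteq\Gamma$ with $AB=\Gamma$ and $|A|\le1+(|\Gamma|/q)\ln|\Gamma|$. Store a factorization $\sigma=ab$ of each element. Split $A$ into $\mathcal O(|\Gamma|\,q^{-2}\log N)$ parts of size at most $q$.

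We treat $D^>$; the case of $D^<$ is symmetric. Substituting $j=b(i)$ yields
$$D^>_{ab}(\xi,\zeta)=\sum_{j:\ a(j)>b^{-1}(j)}\zeta_{a(j)}\,\xi_{b^{-1}(j)}.$$
For each part $A'$, we evaluate these sums by the bucketing method of Matoušek [19]. For every $j$, sort the keys $a(j)$, $a\in A'$, and $b^{-1}(j)$, $b\in B$. In a tie, keys from $A'$ come first. Cut the sorted list into $d=\lceil q^{0.31}\rceil$ buckets of size $\mathcal O(q/d)$. Pairs of keys in a common bucket are handled directly, in $\mathcal O(nq^2/d)$ time overall.

The other pairs are accounted for by one matrix product with inner index $(j,e)\in[n]\times[d]$. In the first matrix, row $a$ has entry $\zeta_{a(j)}$ at $(j,e)$ if the key of $a$ lies in bucket $e$ of list $j$. In the second, column $b$ has entry $\xi_{b^{-1}(j)}$ at $(j,e)$ if the key of $b$ lies in a bucket before $e$. All other entries are zero. The product takes $\mathcal O((nd/q)\,q^{2.38})$ time. Each part thus costs $\mathcal O(n\,q^{1.69})$, and summing over the parts proves the bound. □

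**Theorem 10** *Let $\Gamma\le\mathcal S_n$, with any variable order, be preprocessed in time polynomial in $N$. For every $\bar x\in[0,1]^n$ and $\varepsilon\in(0,1)$, a randomized algorithm separates with tolerance $\varepsilon$ in time*
$$\mathcal O\big(\varepsilon^{-2}\,|\Gamma|\,n\,q^{-0.15}\log N\big).$$
*Its error probability is at most $1/N$. Any inequality it returns is a violated minimal cover inequality.*

*Proof* If $k>n$, treating the permutations one by one meets the bound. So let $k\le n$. Partition the rows into $\beta=\lceil q^{0.15}\rceil$ intervals of length $\mathcal O(n/\beta)$. For each interval $Q$ and each $\sigma$, we compute the following summaries.

First, we compute the weight of the cheap variables with $r(j)\in Q$ and, for each $t$, the number of $j\in E_t$ with $r(j)\in Q$. Each of these quantities is a sum over the moved variables with $r(j)\in Q$. Variable $j$ contributes $g^+_j$ if $j\in I^+$ and $g^-_j$ if $j\in I^-$, for vectors $g^\pm$ that do not depend on $\sigma$. Writing $j=\sigma(i)$ shows that the sum equals
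$$D^>_\sigma(\chi^Q,g^+)+D^<_\sigma(\mathbb 1,\chi^Qg^-).$$
Here $\chi^Q$ is the characteristic vector of $Q$, and products of vectors are entrywise.

Second, we test whether $Q$ contains a non-constant row of $y$. Let $u$ and $v$ be the characteristic vectors of $\{j:\bar x_j>\theta\}$ and $\{j:\bar x_j\ge1-\theta\}$. Then $y=u$ on $I^-$ and $y=v$ on $I^+$. Choose $\rho_i\in[N^3]$ uniformly and independently for $i\in Q$, and put $\rho_i=0$ elsewhere. We compute the fingerprint
$$\begin{aligned}\sum_i\rho_i\,(y_{\sigma(i)}-y_i)&=\sum_i(\rho_i-\rho_{\sigma(i)})\,y_{\sigma(i)}\\&=D^>_\sigma(\rho,v)-D^>_\sigma(\mathbb 1,\rho v)+D^<_\sigma(\rho,u)-D^<_\sigma(\mathbb 1,\rho u).\end{aligned}$$
It vanishes if all rows in $Q$ are constant. Otherwise it vanishes with probability at most $N^{-3}$. There are at most $N^2$ pairs $(\sigma,Q)$, so all tests are correct with probability at least $1-1/N$.

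The summaries require $\mathcal O(k\beta)$ applications of Lemma 9, which take $\mathcal O(k\,|\Gamma|\,n\,q^{-0.16}\log N)$ time.

Now fix $\sigma$. We obtain (a) by scanning at most $2k$ intervals with nonzero fingerprint. For (b) we scan, for each $t$, at most $k$ intervals with nonzero count. Each value in (c) needs a prefix sum of the interval weights and one scan. Including Lemma 8, the time for $\sigma$ is $\mathcal O(k\beta+k^2n/\beta+k^2\log k)=\mathcal O(k^2n/\beta)$.

Choose $\sigma$ with least $\tilde\kappa(\sigma)$ and solve its separation problem exactly. If all tests were correct, then $\kappa(\sigma)\le\tilde\kappa(\sigma)\le\kappa(\Gamma)+\varepsilon$. We return the minimal cover found if $\kappa(\sigma)<1$, and otherwise report $\kappa(\Gamma)\ge1-\varepsilon$. □

The same summaries give a version of Theorem 7 that needs no renumbering.

**Corollary 11** *With the preprocessing of Lemma 9 and any variable order, exact separation takes deterministic time $\mathcal O(|\Gamma|\,(f+n\,q^{-0.15})\log N)$.*

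*Proof* Let $e^0$ and $e^1$ be the characteristic vectors of the zeros and ones of $\bar x$. The number of clashes in an interval $Q$ is the sum of the four dominance sums of $(\chi^Qe^0,e^1)$ and $(\chi^Qe^1,e^0)$. Compute these numbers for the $\beta$ intervals above. For each $\sigma$, scan the first interval containing a clash, if there is one, and apply Lemma 3. □

### 4.3 The cyclic group

For cyclic shifts, neither matrix multiplication nor randomization is needed.

**Proposition 12** *For $\mathcal C_n$ in the natural order, every $\bar x\in[0,1]^n$ can be separated with tolerance $\varepsilon$ in deterministic time $\mathcal O(\varepsilon^{-2}n\log n)$, without preprocessing.*

*Proof* As before, we may assume $k\le n$. Let $\sigma$ be the shift $i\mapsto i+s$ modulo $n$, where $s\in[n-1]$. Then $I^-=[s]$, with $r(j)=j$ on $I^-$ and $r(j)=j-s$ on $I^+=[n]\setminus[s]$.

With $u$ and $v$ as above, the left entries of $y$ form the word $u_1\cdots u_s\,v_{s+1}\cdots v_n$, and the right entries form $v_{s+1}\cdots v_n\,u_1\cdots u_s$. The rows therefore split into at most three intervals, on each of which two subwords of the concatenation of $u$ and $v$ are compared. Name all subwords whose length is a power of two, which takes $\mathcal O(n\log n)$ time [15]. Each further mismatch is then found in $\mathcal O(\log n)$ time. This gives (a).

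For (b), use binary search in the sorted lists $\{j:\theta<\bar x_j\le t\theta\}$ and $\{j:\theta<1-\bar x_j\le t\theta\}$, which do not depend on $s$. For (c), use prefix sums of those numbers $\bar x_j$ and $1-\bar x_j$ that are at most $\theta$. Each shift takes $\mathcal O(k^2\log n)$ time, and we finish as in Theorem 10. □

## 5 Groups of exponential order

The algorithms so far visit every group element. In this section we avoid this for the class $\mathcal G_d$ of groups whose non-abelian composition factors have order at most $d$. The class contains all solvable groups and is closed under subgroups and quotients. For fixed $d$, we use the following results.

- There is a constant $e$ such that every primitive group in $\mathcal G_d$ of degree $m$ has order at most $m^e$, see Babai et al. [2].
- Let $K\le\mathcal S_n$ belong to $\mathcal G_d$ and be given by generators, and let $P,P'$ be words of length $n$. In polynomial time, one can find $\eta\in K$ with $P'_{\eta(i)}=P_i$ for all $i$, or decide that none exists, see [3, 17].
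- Orbits, block systems, pointwise stabilizers, and coset representatives for subgroups of polynomial index can be computed in polynomial time, see [20].

**Theorem 13** *Fix $d$, and let $\Gamma\le\mathcal S_n$ be a group in $\mathcal G_d$ given by generators. In polynomial time one can compute a variable order for which exact separation of a point with $f$ fractional entries takes $(2n)^f\,n^{\mathcal O(1)}$ time.*

*Proof* Following [3], compute for each orbit an unrefinable chain of invariant partitions, from the orbit itself down to singletons. The blocks form a forest, and the stabilizer of a block acts primitively on its children. Number the variables such that every block is an interval.

Fix a row $c$. Let $B_0\supset\dots\supset B_h=\{c\}$ be the blocks containing it, and let $m_t$ be the number of children of $B_t$. Put $K_0=\Gamma$, and let $K_{t+1}$ consist of the elements of $K_t$ that map each child of $B_t$ to itself. Since $K_t$ stabilizes $B_t$, the index of $K_{t+1}$ in $K_t$ is at most $m_t^e$. Thus $K:=K_h$ has index at most $\prod_t m_t^e\le n^e$ in $\Gamma$. The group $K$ fixes $c$. It also stabilizes $[c-1]$, which is a union of orbits and of children of the blocks $B_t$.

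By Lemma 3, it suffices to consider binary vectors $z$ that agree with $\bar x$ outside $F$. The weight $w(C(z))$ depends only on $z$ and on the restriction $\pi$ of $\sigma^{-1}$ to $F$. We enumerate the at most $(2n)^f$ pairs $(z,\pi)$ with $\pi\colon F\to[n]$ injective, all rows $c$, and all cosets $\tau K$ with $(z_c,z_{\tau(c)})=(0,1)$. For each choice, we must decide whether some $\sigma=\tau\eta$ with $\eta\in K$ satisfies
$$z_{\sigma(i)}=z_i\quad(i<c),\qquad \sigma(\pi(j))=j\quad(j\in F). \tag{3}$$

Define words $P$ and $P'$ whose letters are pairs. For $i<c$, the first components of $P_i$ and $P'_i$ are $z_i$ and $z_{\tau(i)}$. For $j\in F$, the second components of $P_{\pi(j)}$ and $P'_{\tau^{-1}(j)}$ are $j$. All remaining components are blank. As $K$ stabilizes $[c-1]$, condition (3) is equivalent to $P'_{\eta(i)}=P_i$ for all $i$. It can therefore be decided in polynomial time. The least weight of a feasible choice, truncated at $1$, is $\kappa(\Gamma)$. If it is below $1$, we also obtain a permutation attaining it. □

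If one only asks for some ternary IP-formulation, the dependence on $f$ disappears. The formulation below consists of canonical cuts [5] and is weaker than the cover formulation. The rounding argument is presumably folklore.

**Corollary 14** *In the settings of Theorems 7 and 13, $\mathrm S(\Gamma)$ has an IP-formulation with coefficients in $\{0,\pm1\}$ that can be separated for every $\bar x\in[0,1]^n$ in time $\mathcal O(|\Gamma|\log^2N+n\log N)$ and $n^{\mathcal O(1)}$, respectively.*

*Proof* Take the inequalities $\|x-z\|_1\ge1$ for all binary $z\notin\mathrm S(\Gamma)$. On the unit cube they are linear and ternary. Two distinct binary vectors at distance less than $1$ from $\bar x$ are adjacent in the cube, so there are at most two of them. The only candidates are a nearest binary vector and its neighbor obtained by flipping a coordinate with $\bar x_j$ closest to $1/2$. We test both by the respective theorem with $f=0$. □

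## 6 Limits of exact separation

We finally examine the role of $f$ in Theorems 7 and 13. A sequence of integers $a_1,\dots,a_M$ is *superadditive* if $a_i+a_j\le a_{i+j}$ whenever $i+j\le M$. Testing this property is a decision version of $(\min,+)$-convolution, see Cygan et al. [8].

**Proposition 15** *Testing superadditivity of $M$ integers of absolute value at most $W$ reduces in linear time to deciding whether $\kappa(\mathcal C_n)<1$. Here $n=2M+1$, the order is the natural one, and the entries of $\bar x$ have a common denominator of size $\mathcal O(MW)$.*

*Proof* Let $\bar x=\mathbb 1-\varphi$, where $\varphi\in[0,\frac12]^n$ and $\varphi_n$ is a largest entry. We first show that $\kappa(\mathcal C_n)<1$ if and only if
$$\varphi_{s+1}+\dots+\varphi_{s+j}<\varphi_j\quad\text{for some } 1\le j\le s\text{ with } s+j\le n. \tag{4}$$
If (4) holds, then $\{j\}\cup\{s+1,\dots,s+j\}$ is a cover of weight less than $1$ for the shift by $s$.

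Conversely, let $z$ be violating for the shift by $s$, with critical row $c$ and $w(C(z))<1$. Each zero of $z$ in $I^-=[s]$ contributes at least $\frac12$, so there is at most one. The first $\min\{n,c+s-1\}$ entries of $z$ have period $s$, and $z_c=0$. Hence $[s]$ contains exactly one zero, at a position $j\le c$ with $j\equiv c\pmod s$.

Suppose that $c+s>n$, so that all of $z$ has period $s$. If $z_n=1$, the weight is at least $1-\varphi_j+\varphi_n\ge1$, a contradiction. If $z_n=0$, this is the only zero among the last $s$ entries, so $c=n$. Then $z_s=1$ and $j<s$. But now row $n-s+j<c$ has entries $(1,0)$, again a contradiction.

Thus $c+s\le n$. The $j$ entries ending at position $c+s$ are ones, and their positions lie in $I^+$. Since $w(C(z))<1$, condition (4) holds with $c+s-j$ in place of $s$.

Adding a linear function of $i$ to $a_i$ does not affect superadditivity. We may therefore assume $0=:a_0<a_1<\dots<a_M=\mathcal O(MW)$. Set
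$$\varphi=\frac1{2a_M}\,\big(a_1,\dots,a_M,\ a_1-a_0,\dots,a_M-a_{M-1},\ a_M\big).$$
In (4), necessarily $j\le M$. The inequality fails if $s<M$ or $s+j=n$, because then one summand is at least $\varphi_j$. Otherwise $s=M+i$ with $i\ge0$ and $i+j\le M$, and the inequality reads $a_{i+j}-a_i<a_j$. Hence (4) holds exactly if the sequence is not superadditive. □

An exact version of Proposition 12 with nearly linear running time would thus give a nearly linear superadditivity test. By [8, Thms. 6 and 7], it would compute $(\min,+)$-convolutions of length $M$ in time $M^{3/2}$, up to factors polylogarithmic in $MW$.

The next result shows that, unless $\mathcal P=\mathcal{NP}$, no efficiently computable variable order makes Theorem 13 polynomial in both $n$ and $f$.

**Proposition 16** *There are explicit elementary abelian $2$-groups $\Gamma_m$ of degree $\mathcal O(m^3)$ such that deciding $\kappa(\Gamma_m)<1$ is $\mathcal{NP}$-hard for every family of variable orders computable in time polynomial in $m$.*

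*Proof* Introduce a pair of variables for each $T\subseteq[m]$ with $|T|\in\{1,3\}$. A vector $u\in\mathbb F_2^m$ acts by swapping pair $T$ if $\sum_{a\in T}u_a=1$. This defines $\Gamma_m$.

In the given order, let $i_T<j_T$ be the variables of pair $T$. Let $T^*$ maximize $i_T$, and fix $a_0\in T^*$. Consider a graph on $m-3$ nodes, identified with elements of $[m]\setminus T^*$, and an integer $t\ge1$. With $\delta=1/(t+1)$, define
$$(\bar x_{i_T},\bar x_{j_T})=\begin{cases}(0,1),&T=T^*,\\(1,0),&T=\{a\}\text{ with }a\in T^*\setminus\{a_0\},\\(\delta,\delta),&T=\{a_0,a,b\}\text{ for an edge }\{a,b\},\\(0,0),&\text{otherwise.}\end{cases}$$

The critical row of a violating vector is $i_T$ for some swapped pair $T$. This pair contributes $\bar x_{i_T}+1-\bar x_{j_T}$ to the weight, which is $0$ for $T^*$ and at least $1$ otherwise. A weight below $1$ therefore requires that $T^*$ is swapped and critical. All other swapped pairs must then be constant. Their least contribution, $\min\{\bar x_{i_T},1-\bar x_{j_T}\}$, is $1$, $\delta$, and $0$ in the last three cases, and these values can be attained simultaneously.

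It follows that $u_a=0$ for $a\in T^*\setminus\{a_0\}$, and hence $u_{a_0}=1$. The pair of an edge $\{a,b\}$ is then swapped exactly if $u_a=u_b$. Thus $\kappa(\Gamma_m)<1$ if and only if the graph has a cut that misses at most $t$ edges. This problem is $\mathcal{NP}$-hard [12]. □

## 7 Conclusions

Linear time is optimal for separating one symresack, but the symresacks of a group need not be treated one at a time. For groups of polynomial order, preprocessing and a doubling order reduce the exact cost per permutation to $\mathcal O((f+1)\log^2n)$. With the given order and $|\Gamma|=n^{\Theta(1)}$, a fixed tolerance and randomization still save a power of $n$ at every point. Both results concern the unchanged cover formulation of [14].

We have not implemented the algorithms. Theorem 7 and Proposition 12 use only elementary data structures and are the natural candidates for experiments, whereas Theorem 10 relies on fast matrix multiplication. It remains open whether Theorem 10 can be derandomized. We also do not know whether every group has an order for which separation with fixed tolerance takes time nearly linear in $|\Gamma|+n$, as it does for $\mathcal C_n$.
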